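# Lower Bounds for Planning with Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *planning with exogenous inputs*, in which an agent controls a system with $K$ states for $T$ steps while observing an input process that it can simulate but cannot influence. For optimal stopping, the simplest such problem, polynomially many simulator calls achieve any fixed accuracy, however complex the inputs are. We show that this guarantee does not extend to control. With five states, three actions and total reward in $[0,1]$, constant accuracy requires $T^{\Omega(\log\log T)}$ calls. Three states suffice for this bound when rewards are bounded per step. Over a wide range of parameters, accuracy $\epsilon$ requires $(\log T)^{\Omega(K\log(T/\epsilon))}$ calls. For $K=T$ the cost is $2^{\Omega(T)}$, so generic sparse sampling is optimal up to a logarithmic factor in the exponent. We also derive lower bounds for optimal switching with a constant switching cost and for multistage stochastic linear programming.

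## 1 Introduction

This paper concerns Markov decision processes with *exogenous inputs* (Exo-MDPs), whose state has a small part that the agent controls and a large part that evolves on its own (Dietterich et al., 2018; Sinclair et al., 2023). A power plant has a few operating modes, but the prices it faces depend on a long history of weather and demand (Carmona & Ludkovski, 2008). Inventory management and job scheduling have the same form. In such applications the controlled dynamics are known, and the inputs are described by a generative model that can continue any given history.

Two kinds of planning guarantees hold without any assumption on that model. The first comes from sparse sampling, which applies to every MDP at a cost exponential in the horizon (Kearns et al., 2002). The corresponding lower bound hides a reward at the end of one of exponentially many action sequences. That obstacle is absent from Exo-MDPs, where one input sequence reveals the outcome of *all* action sequences. The second kind exploits this structure. Chen & Goldberg (2018) solve optimal stopping, an Exo-MDP with two controlled states, to any fixed accuracy at a cost polynomial in the horizon.

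It is therefore natural to ask whether Exo-MDPs can be solved with a number of simulator calls that is polynomial in the horizon and in the number of controlled states. To our knowledge, this has been open even when the accuracy and the number of controlled states are constants. We answer it in the negative, with the following contributions.

1. We construct input processes for which the cost of recovering a hidden label grows by a factor $\Omega(\log m)$ every $m$ steps, while the label's effect on the value shrinks by only a factor $1-O(1/K)$.
2. We deduce that constant accuracy needs $2^{\Omega(K)}$ calls for $K\le T$, and superpolynomially many calls for as few as three states. The bounds hold both for estimating the optimal value and for acting near-optimally.
3. We transfer these bounds to optimal switching and to multistage stochastic linear programming.

All results are unconditional. They allow unlimited computation and exact access to the conditional probabilities of the inputs.

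## 2 Related Work

For optimal stopping with payoffs in $[0,1]$, Chen & Goldberg (2018) use $\exp(O(\epsilon^{-2}))\,T^{O(1/\epsilon)}$ simulated paths. Baas et al. (2023) apply their method to Gittins indices. Under regularity conditions, Zhou et al. (2021) attain the rate $\epsilon^{-2}$ with a constant that grows at least exponentially in $T$. For discounted MDPs, Beck et al. (2023) obtain a cost polynomial in $1/\epsilon$ whose degree depends on the discount factor.

Positive results for general Exo-MDPs need further assumptions. Hindsight methods incur a bias that is assumed to be small (Mercier & Van Hentenryck, 2007; Sinclair et al., 2023). Other work takes the inputs to be independent over time (Wan et al., 2024), or irrelevant to the rewards and the controlled dynamics (Efroni et al., 2022). Our results show that some assumption is necessary. In stochastic programming, Shapiro & Nemirovski (2005) argued from the behavior of sample average approximation that multistage problems are generically intractable. Section 6.2 gives a lower bound that applies to every algorithm.

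Our construction borrows two ideas from complexity theory. As in the sum-check protocol (Lund et al., 1992), a claim about a large object is repeatedly reduced to a claim about a random part of it. Aaronson & Wigderson (2009) showed that claims verifiable in this way can need exponentially many queries without a prover. The second idea is to hide the informative structure at a random depth of a tree. Fischer et al. (2012) used it to show that a read-once formula over a four-letter alphabet is not testable with a constant number of queries. We combine the two ideas in a block that can be composed with itself without adding states, and we prove that the search costs of the blocks multiply.

## 3 Background

### 3.1 MDPs with Exogenous Inputs

An Exo-MDP has a horizon $T$, a set $S$ of $K$ controlled states, an initial state $s_1$, an action set $A$, and finite input alphabets $\Xi_1,\dots,\Xi_T$. At step $t$ the agent knows $s_t$ and the past inputs $\xi_{<t}$, and chooses $a_t\in A$. An input $\xi_t\sim P_t(\cdot\mid\xi_{<t})$ is then drawn. The agent receives $r_t(s_t,a_t,\xi_t)\in[0,1]$ and moves to
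$$s_{t+1}=f_t(s_t,a_t,\xi_t).$$
We write $V^*$ for the largest expected total reward of a policy that knows $P$. The pair $(s_t,\xi_{<t})$ is the state of an ordinary MDP.

### 3.2 Planning with a Simulator

An algorithm knows everything except $P$. In one *query* it names any prefix $\xi_{<t}$ and receives the distribution $P_t(\cdot\mid\xi_{<t})$. This is at least as strong as a call to a one-step simulator. We consider two tasks, each required for every $P$.

- An *$\epsilon$-evaluator* returns a number that is within $\epsilon$ of $V^*$ with probability at least $2/3$.
- An *$\epsilon$-planner* acts in one episode, making queries whenever it likes, and has expected total reward at least $V^*-\epsilon$.

The cost of an algorithm is its worst-case number of queries.

**Notation** Logarithms are in base 2, $[m]=\{1,\dots,m\}$, and
$$b(m):=\max\Big\{2,\ \tfrac14\log(4m)\Big\}.$$

## 4 A Hard Family of Input Processes

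### 4.1 The Construction

Fix integers $q\ge2$ and $m,n\ge1$. A *roll* is a vector of $q$ dice, each with values in $\mathbb Z_q$ and indexed by an element of $\mathbb Z_q$. A *block* is a sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ of $m$ rolls, and $\sigma_i[c]$ is die $c$ of roll $i$.

Consider the tree whose nodes are sequences of at most $n$ blocks. The root is the empty sequence and has height $n$. The children of an internal node $u$ are the nodes $u\sigma$, and leaves have height $0$. Each internal node $u$ receives two random objects, all chosen independently:

- a *pivot* $\ell_u$, uniform on $[m]$;
- a *mask* $M_u$, a uniformly random function from sequences of fewer than $m$ rolls to $\mathbb Z_q$.

Every node has a *label* $y(u)\in\mathbb Z_q$. The root has label $\theta\in\{0,1\}$, and
$$y(u\sigma):=M_u(\sigma_{<\ell_u})+\sigma_{\ell_u}[y(u)].\tag{1}$$
Thus a node's label selects the die that determines the next label, and its pivot says when that die is rolled.

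A *run* is an input sequence consisting of $nm$ independent uniform rolls, followed by the label of the leaf that they form. No other label is displayed. Our input processes repeat runs on the same tree with fresh rolls, so **each query can be answered by reading at most one leaf label**.

### 4.2 Value Analysis

The agent enters the block below a node $u$ holding a *guess* $c\in\mathbb Z_q$ for $y(u)$. Exactly once during the block, just before a roll $\sigma_i$ of its choice, it *commits* to an offset $a\in\mathbb Z_q$. Its new guess is
$$c':=a+\sigma_i[c].\tag{2}$$

**Lemma 1.** *Fix all pivots and masks, and let $\sigma$ be a uniform block. Then $y(u\sigma)$ is uniform on $\mathbb Z_q$. If $c=y(u)$, some policy ensures $c'=y(u\sigma)$. If $c\ne y(u)$, every policy has $\Pr[c'=y(u\sigma)]=1/q$.*

*Proof.* Write $\ell=\ell_u$ and $y=y(u)$. Uniformity holds because $\sigma_\ell[y]$ is independent of $\sigma_{<\ell}$. If $c=y$, commit before roll $\ell$ with $a=M_u(\sigma_{<\ell})$.

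Let $c\ne y$, and condition on committing before roll $i$. This event and the offset are independent of $\sigma_i,\dots,\sigma_m$. We have
$$c'-y(u\sigma)=a+\sigma_i[c]-M_u(\sigma_{<\ell})-\sigma_\ell[y].$$
If $i\le\ell$, the die $\sigma_\ell[y]$ is uniform and independent of the other three terms, where the case $i=\ell$ uses $c\neq y$. If $i>\ell$, the same holds for $\sigma_i[c]$. In both cases the difference is uniform. ∎

An agent that knows the tree can therefore keep a correct guess correct. A wrong guess stays wrong through all $n$ blocks with probability $(1-1/q)^n$, whatever the agent does. This probability does not depend on $m$.

### 4.3 Query Analysis

Learning the root label does become harder as $m$ grows. To learn a node's label, an algorithm needs the labels of two children that first differ exactly at the pivot. Finding the pivot takes a binary search, and each probe of that search is an instance of the same problem one level down.

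**Lemma 2.** *Suppose a randomized algorithm adaptively reads at most $Q$ leaf labels. Averaged over pivots and masks, its output distributions under $\theta=0$ and $\theta=1$ are within total variation distance $Q/b(m)^n$.*

*Proof.* By convexity we may assume that the algorithm is deterministic. The proof has four steps.

**1) Exposed nodes.** Fix the pivots and a set $X$ of leaves. The *split* of two distinct children of a node is the first index at which their last blocks differ. We define *exposed* nodes from the bottom up. A leaf is exposed if it lies in $X$. For an internal node $u$, let $C_u$ be its set of exposed children, and let $B_u\subseteq[m]$ be the set of splits of pairs in $C_u$. Then $u$ is exposed if $\ell_u\in B_u$.

The sets $C_u$ and $B_u$ grow with $X$ and do not depend on $\ell_u$. Adding a leaf to $X$ affects only that leaf and its ancestors, so it adds at most one child to $C_u$.

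A new child $v$ adds at most one element to $B_u$. To see this, let $v'$ be an old child whose split $d$ with $v$ is largest. If another old child has split $d'<d$ with $v$, it also has split $d'$ with $v'$, so $d'$ was already in $B_u$. In particular, $|B_u|\le|C_u|-1$ whenever $C_u$ is nonempty.

**2) Unexposed nodes hide their labels.** Keep the pivots and $X$ fixed. Let $\lambda_u(y)$ be the joint law, over the masks, of the labels of the leaves of $X$ in the subtree of $u$, given $y(u)=y$. We claim that if $u$ is unexposed, then:

(a) $\lambda_u(y)$ does not depend on $y$;

(b) if $u$ is internal, $\lambda_u$ is unchanged when $\ell_u$ is replaced by any index outside $B_u$ that lies on the same side of every element of $B_u$.

We use induction on height. An unexposed leaf contributes no labels. For internal $u$, the subtrees of the children are independent given the children's labels. By induction, the labels of unexposed children do not matter. It therefore suffices to examine the joint law of the labels of $C_u$.

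No two members of $C_u$ have split $\ell_u$. By (1), two members with split larger than $\ell_u$ have equal labels, and two with split smaller than $\ell_u$ use different entries of $M_u$. So $C_u$ is partitioned into groups, with labels that are constant within groups and independent and uniform across groups. This law does not involve $y$. The partition depends on $\ell_u$ only through its comparisons with $B_u$. This proves (a) and (b).

The pivot $\ell_u$ affects the labels of $X$ only through $\lambda_u$. Hence the replacement in (b) preserves the joint law of all labels of $X$.

A *transcript* is a sequence of reads and answers, possibly unfinished, that is consistent with the algorithm. Given the pivots, its probability is the probability that the leaves it reads have the recorded labels. By (a), every finished transcript that leaves the root unexposed has the same probability under both values of $\theta$. Averaging over pivots, the total variation distance is at most
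$$\Pr{}_{\theta=0}[\text{the root is exposed at the end}].\tag{3}$$

**3) The cost of exposing one node.** From now on $\theta=0$. We show that for every internal node $u$, at the end of the execution,
$$\Pr[u\text{ is exposed}]\le\frac{\mathbb E|C_u|}{b(m)}.\tag{4}$$

Condition on all pivots except $\ell_u$, and let $\mathbb P_k$ be the law of the execution when $\ell_u=k$. Let $d_1,d_2,\dots$ be the elements of $B_u$ in order of arrival. They are functions of the transcript alone. Let $\mathcal T_i$ be the set of transcripts with $|B_u|=i$ whose next read creates $d_{i+1}$. By (b),
$$p:=\sum_{\tau\in\mathcal T_0}\mathbb P_k(\tau)=\mathbb P_k[B_u\ne\emptyset\text{ at the end}]$$
does not depend on $k$.

Fix $i\ge0$ and a string $z\in\{<,>\}^i$. Let $\tau$ be a transcript with $|B_u|=i'\le i$. Call $k\in[m]$ *compatible* with $\tau$ if its comparisons with $d_1,\dots,d_{i'}$ are the first $i'$ entries of $z$. Set $\mu_z(\tau):=\mathbb P_k(\tau)$ for a compatible $k$, and $\mu_z(\tau):=0$ if there is none. By (b), this is well defined.

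All one-step extensions of $\tau$ read the same leaf and so have the same set $B_u$. An index compatible with them is also compatible with $\tau$. Their weights under $\mu_z$, when defined, therefore sum to at most $\mu_z(\tau)$. No member of $\mathcal T_i$ extends another, and each has a prefix in $\mathcal T_0$. Consequently
$$\sum_{\tau\in\mathcal T_i}\mu_z(\tau)\le\sum_{\tau\in\mathcal T_0}\mu_z(\tau)=p.$$

For $\tau\in\mathcal T_i$, the index $d_{i+1}(\tau)$ differs from $d_1,\dots,d_i$, so it is compatible with $\tau$ for some $z$. Hence
$$\sum_{k=1}^m\mathbb P_k[d_{i+1}\text{ exists and equals }k]
=\sum_{\tau\in\mathcal T_i}\mathbb P_{d_{i+1}(\tau)}(\tau)
\le\sum_z\sum_{\tau\in\mathcal T_i}\mu_z(\tau)\le2^ip.$$

Since $\ell_u$ is uniform, it is among the first $j$ elements of $B_u$ with probability at most $(2^j-1)p/m$. If $u$ is exposed in any other way, then $|B_u|\ge j+1$ and so $|C_u|\ge j+2$. Moreover, $p=\Pr[|C_u|\ge2]\le\mathbb E|C_u|/2$. Markov's inequality gives
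$$\Pr[u\text{ is exposed}]\le\Big(\frac{2^j-1}{2m}+\frac1{j+2}\Big)\mathbb E|C_u|.$$

Take $j=\lfloor\frac12\log m\rfloor$. The first fraction is at most $2^{-j-1}\le1/(j+2)$, so the coefficient is at most $2/(j+2)\le4/\log(4m)$. The coefficient $1/2$ is also valid, because exposure requires $|C_u|\ge2$. Averaging over the other pivots proves (4).

**4) Multiplying over levels.** Let $N_h$ be the final number of exposed nodes of height $h$. Summing (4) over all nodes of height $h$ gives $\mathbb EN_h\le\mathbb EN_{h-1}/b(m)$. Since $N_0\le Q$, the probability in (3) is $\mathbb EN_n\le Q/b(m)^n$. ∎

In particular, **any test that identifies $\theta$ with probability at least $2/3$, for both values of $\theta$, needs at least $b(m)^n/3$ leaf reads.**

## 5 Hardness of Planning

Our main result uses the same normalization as the guarantee for optimal stopping: the total reward of every trajectory lies in $[0,1]$.

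**Theorem 1.** *Let $T\ge24$, $5\le K\le T$ and $0<\epsilon\le1/256$. Define*
$$D:=\min\Big\{T,\ K\log\frac{T}{K\epsilon}\Big\}.$$
*There are dynamics and rewards with horizon $T$, at most $K$ controlled states, $\lfloor(K+1)/2\rfloor$ actions and total reward in $[0,1]$, for which every $\epsilon$-evaluator and every $\epsilon$-planner has cost at least*
$$\frac13\,b\Big(\big\lfloor\sqrt{T/D}\big\rfloor\Big)^{\lfloor D/24\rfloor}.$$

**Implication** The theorem has three regimes of interest.

- With $K=5$ and $\epsilon=1/256$, the cost is $T^{\Omega(\log\log T)}$. No polynomial bound is possible even when the states, actions and accuracy are all fixed.
- When $K\log(T/\epsilon)\le\sqrt T$, the cost is $(\log T)^{\Omega(K\log(T/\epsilon))}$.
- Since $D\ge K$, the cost is always $2^{\Omega(K)}$. Sparse sampling solves any $T$-step MDP with $(|A|T/\epsilon)^{O(T)}$ calls (Kearns et al., 2002). For $K=T$, $|A|\le T$ and $\epsilon=1/256$, the optimal worst-case cost is thus $\exp(\widetilde\Theta(T))$, as it is without exogenous structure.

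**Three States** Under the other common normalization, with rewards in $[0,1]$ at each step, hardness already appears with one more state and one more action than optimal stopping has. Appendix A proves the following.

**Theorem 2.** *There are dynamics and rewards with horizon $T$, three controlled states, three actions and input alphabets of size at most four, for which every $\frac13$-evaluator and every $\frac13$-planner has cost at least $T^{(1/6-o(1))\log\log T}$.*

Dividing the rewards by $T$ shows that, with total reward in $[0,1]$, three states already rule out a cost polynomial in $T$ and $1/\epsilon$.

***Proof of Theorem 1.*** We use the tree of Section 4 with
$$q=\lfloor(K-1)/2\rfloor,\qquad n=\lfloor D/24\rfloor,\qquad m=\lfloor\sqrt{T/D}\rfloor.$$
Here $q\ge\max\{2,K/3\}$, and $m,n\ge1$ because $24\le D\le T$. Put
$$\alpha:=(1-1/q)^n,\qquad g:=1-(1-\alpha)^m.$$

**1) The Exo-MDP.** The input is one blank symbol, then $m$ runs, then blanks until step $T$. This fits because $m\le m^2\le T/D\le T/24$ gives
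$$1+m(nm+1)\le1+T/24+T/24\le T.$$

The states are $(\text{open},c)$ and $(\text{closed},c)$ for $c\in\mathbb Z_q$, together with an absorbing state $\bot$ that earns nothing. The actions are $\mathbb Z_q\cup\{\text{wait}\}$.

- At the first step, wait means *quit*: it earns $1-g/2$ and leads to $\bot$. Every other action leads to $(\text{open},0)$.
- At roll $i$ of a block, wait leaves $(\text{open},c)$ unchanged, and action $a$ moves it to $(\text{closed},a+\sigma_i[c])$. At roll $m$, wait acts as $a=0$. Closed states ignore actions, and are renamed open as the block ends.
- When the leaf label is displayed, an agent whose guess differs from it moves to $\bot$. An agent whose guess matches moves to $(\text{open},0)$, and earns $1$ if this was the last run.

All other rewards are zero. There are $2q+1\le K$ states, and $f$ and $r$ do not depend on $\theta$, the pivots or the masks.

**2) The optimal values.** Fix any pivots and masks. If $\theta=0$, every run starts with a correct guess. By Lemma 1 the agent can pass every run, so $V^*=1$, and quitting loses $g/2$.

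If $\theta=1$, every run starts with a wrong guess. By Lemma 1, the agent fails a run with conditional probability at least $\alpha$ given the past. Equality holds for the policy that keeps correct guesses correct. The best value without quitting is therefore $(1-\alpha)^m=1-g$. So $V^*=1-g/2$, and not quitting loses at least $g/2$.

**3) The size of the gap.** Let $\Lambda:=\log(T/(K\epsilon))\ge8$. Then $n\le K\Lambda/24\le q\Lambda/8$. Since $(1-1/q)^q\ge1/4$, we get $\alpha\ge2^{-\Lambda/4}$. Also,
$$m\ge\tfrac12\sqrt{T/(K\Lambda)}=\tfrac12\sqrt{\epsilon2^\Lambda/\Lambda}.$$
For $\Lambda\ge8$ we have $2^{\Lambda/4}/\sqrt\Lambda\ge\sqrt2$. Hence $m\alpha\ge\sqrt{\epsilon/2}\ge11\epsilon$, and
$$g\ge1-e^{-11\epsilon}\ge10\epsilon.$$

**4) Reduction to testing.** The two optimal values differ by $g/2\ge5\epsilon$, so an $\epsilon$-evaluator identifies $\theta$ with probability at least $2/3$. An $\epsilon$-planner makes the wrong decision about quitting with probability at most $2\epsilon/g\le1/5$, so its first action also identifies $\theta$. Each query reads at most one leaf, and Lemma 2 gives the bound $b(m)^n/3$. ∎

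## 6 Applications

### 6.1 Optimal Switching

In optimal switching, the agent observes a new input at step $t$ and then selects a mode $j_t$. It earns
$$\rho_t(j_t)-\mathbf 1\{j_t\ne j_{t-1}\},$$
where the reward vector $\rho_t$ is a known function of the inputs observed so far, and $j_0$ is given. Every mode is always available and every switch has the same cost. The problem is nevertheless hard, as we prove in Appendix B.

**Corollary 1.** *For optimal switching with horizon $H$, five modes, unit switching cost and $|\rho_t(j)|\le2$, estimating the optimal value within $1/12$ with probability $2/3$ requires $H^{\Omega(\log\log H)}$ queries.*

### 6.2 Multistage Stochastic Linear Programming

Given an Exo-MDP, let $z_t(s,a)\ge0$ be decision variables that may depend on $\xi_{<t}$. Consider maximizing $\mathbb E\sum_{t,s,a}r_t(s,a,\xi_t)z_t(s,a)$ subject to
$$\sum_az_1(s,a)=\mathbf 1\{s=s_1\},\qquad
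\sum_az_{t+1}(s',a)=\sum_{s,a}\mathbf 1\{f_t(s,a,\xi_t)=s'\}\,z_t(s,a).$$

Because $\xi_t$ is independent of $(s_t,a_t)$ given $\xi_{<t}$, every policy yields the feasible solution $z_t(s,a)=\Pr[s_t=s,a_t=a\mid\xi_{<t}]$, with the same value. Conversely, given a feasible $z$, choose action $a$ in state $s$ with probability proportional to $z_t(s,a)$. By induction on $t$, this policy reproduces $z$. The optimum of the program is therefore $V^*$.

All variables lie in $[0,1]$, and all constraint coefficients lie in $\{0,\pm1\}$. Every feasible partial solution can be continued, a property known as relatively complete recourse. Theorems 1 and 2 now give the following.

**Corollary 2.** *For $T$-stage stochastic linear programs with these properties, estimating the optimum within $1/256$ with probability $2/3$ requires $2^{\Omega(T)}$ queries, even with at most $T^2$ variables per stage and objective in $[0,1]$. With nine variables per stage and stage rewards in $[0,1]$, it requires $T^{\Omega(\log\log T)}$ queries.*

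## 7 Conclusions

A small controlled state space and a perfect model of the inputs do not suffice for planning at polynomial cost. The cost is superpolynomial with three controlled states, and at least exponential in the number of controlled states until that number reaches the horizon.

We have shown the bound to be tight, up to a logarithmic factor in the exponent, only when $K$ is of order $T$. We do not determine the exact cost for smaller $K$, and our construction does not cover two states. It would be useful to know whether $\exp(K\cdot\mathrm{polylog}(|A|T/\epsilon))$ queries always suffice.

## A Proof of Theorem 2

Let $T\ge64$, and use the tree with $q=2$, $m=\lfloor T^{1/3}\rfloor$ and $n=\lfloor\frac12\log m\rfloor\ge1$. The input consists of $4^n$ runs, each preceded by a blank, and is padded with blanks. It fits because $n+2\le4^n\le m$ gives $4^n(nm+2)\le m^3\le T$.

The states are $\{0,1,w\}$ and the actions are $\{0,1,\text{wait}\}$. We save states by letting only the guess $1$ use rule (2), and compensating the guess $0$ with a reward.

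- At the blank before a run, the agent chooses its state $c\in\{0,1\}$. Here wait acts as $0$.
- At the first roll of a block below a node of height $h$, state $0$ earns $4^{-h}$, and state $1$ is treated as $w$.
- At roll $i$, an agent in $w$ either waits in $w$, or takes action $a$ and moves to $a+\sigma_i[1]$. At roll $m$, wait acts as $a=0$. Otherwise states $0$ and $1$ do not change within a block.
- When the leaf label is displayed, the agent earns $1$ if its state equals the label.

All other rewards are zero.

Fix the pivots and masks. Consider an agent in state $c\in\{0,1\}$ at a node of height $h$ with label $y$. We claim that its optimal remaining reward in the run has the form
$$W_h(y,c)=v_h(y)+4^{-h}\,\mathbf 1\{c=y\},$$
where $v_h$ does not depend on the node, the pivots or the masks. This holds for $h=0$ with $v_0=0$.

For $h\ge1$, put $\gamma=4^{-(h-1)}$ and $\bar v=(v_{h-1}(0)+v_{h-1}(1))/2$. By Lemma 1, the next label is uniform. State $0$ earns $\gamma/4$ and matches that label with probability $1/2$. State $1$ can match it surely if $y=1$, and matches it with probability $1/2$ if $y=0$. Hence
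$$W_h(0,0)=W_h(1,0)=\bar v+\tfrac34\gamma,\qquad W_h(1,1)=\bar v+\gamma,\qquad W_h(0,1)=\bar v+\tfrac12\gamma.$$
This proves the claim, with $v_h(0)=\bar v+\frac12\gamma$ and $v_h(1)=\bar v+\frac34\gamma$.

It follows that $V^*=4^nW_n(\theta,\theta)$, and that $W_n(1,1)-W_n(0,0)=4^{-n}$. The two possible optimal values differ by $1$, so a $\frac13$-evaluator identifies $\theta$ with probability at least $2/3$.

A planner loses at least $4^{-n}$ in expectation in each run that it starts with $c\ne\theta$. Let $\hat\theta$ be its starting choice in a uniformly random run. Its total expected loss is at least $\Pr[\hat\theta\ne\theta]$, so a $\frac13$-planner also identifies $\theta$ with probability at least $2/3$. Simulating its episode takes $4^n$ leaf reads in addition to its queries.

By Lemma 2, the cost in both cases is at least $b(m)^n/3-4^n$. Since $n=(\frac16-o(1))\log T$ and $b(m)=\Theta(\log T)$, this is $T^{(1/6-o(1))\log\log T}$. ∎

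## B Proof of Corollary 1

We encode the Exo-MDP of Appendix A with $T=\lfloor H/6\rfloor$, using the modes $\{0,1,w,p_0,p_1\}$.

**Instructions.** Each step carries one of three instructions, which specifies the *legal* moves.

- Under *idle*, the agent keeps its mode.
- Under $\mathrm{may}(i\to j)$, an agent in mode $i$ stays or moves to $j$, and any other agent stays.
- Under $\mathrm{must}(i\to j)$, an agent in mode $i$ moves to $j$, and any other agent stays.

Some steps also carry a bonus for one mode. A run is encoded in three phases.

1. Apply $\mathrm{must}(i\to1)$ for each mode $i\ne1$, and then $\mathrm{may}(1\to0)$.
2. For $h=n,\dots,1$, encode the block $\sigma$ below height $h$ as follows. First apply $\mathrm{must}(1\to w)$, with bonus $4^{-h}$ for mode $0$. Then, for $k=1,\dots,m$, apply in order:
   - $\mathrm{may}(w\to p_0)$;
   - $\mathrm{may}(w\to p_1)$, replaced by $\mathrm{must}(w\to p_1)$ if $k=m$;
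   - idle, revealing $\sigma_k$;
   - $\mathrm{must}(p_0\to\sigma_k[1])$;
   - $\mathrm{must}(p_1\to1+\sigma_k[1])$, with addition in $\mathbb Z_2$.
3. Apply idle, revealing the leaf label, with bonus $1$ for the mode equal to that label.

A run takes at most $6(nm+2)$ steps, so all runs fit in $H$ steps. We pad with idle steps. Legal policies correspond to the policies of Appendix A, and their largest expected total bonus is $V^*$.

**Rewards.** At an idle step let $\phi_t\equiv0$. At a step with an instruction $i\to j$, let $\phi_t(j)=0$, let $\phi_t(i)$ be $-1$ for may and $-2$ for must, and let $\phi_t=-\frac12$ on the other modes. Put $\psi_t:=\max\{\phi_t,-1\}$ and $\psi_{H+1}\equiv0$, and define
$$\rho_t:=\phi_t-\psi_{t+1}+\tfrac14\,\mathrm{bonus}_t.$$
Inputs are revealed only at idle steps, whose positions are fixed. So $\psi_{t+1}$ is known at step $t$, and $\rho_t$ is a valid reward vector with entries in $[-2,2]$.

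The total reward, including switching costs, equals
$$\psi_1(j_0)+\sum_{t=1}^H\Big[\phi_t(j_t)-\mathbf 1\{j_t\ne j_{t-1}\}-\psi_t(j_{t-1})\Big]+\frac14\sum_{t=1}^H\mathrm{bonus}_t(j_t).$$
Checking the three instructions shows that each bracket is $0$ for a legal move and at most $-\frac12$ for an illegal one.

**Illegal moves do not help.** From any step, legal play brings all modes to mode $1$ during the next complete phase 1, unless the episode ends first. Before then it collects bonuses from at most one run, and these total less than $1+\sum_{h\ge1}4^{-h}=\frac43$. The optimal legal values of the last sum above, including its factor $\frac14$, therefore differ by at most $\frac13$ between any two current modes. Since $\frac13<\frac12$, backward induction shows that an optimal policy is legal.

The optimal switching value is thus $\psi_1(j_0)+V^*/4$. Estimating it within $1/12$ estimates $V^*$ within $1/3$, and each query to the encoded process needs at most one query to the original process. Theorem 2 completes the proof. ∎
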